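\documentclass[10pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\begin{center}
{\Large\textsc{Latent $U$-statistics on bipartite networks:\\ the smoothness threshold for root-$N$ inference}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
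\end{center}

\paragraph{Abstract.}
A binary exchangeable network is a noisy version of a matrix of connection probabilities. Several descriptors of its law, such as the distance to a product model, are defined through $U$-statistics of this unobserved matrix. We estimate them from one dense bipartite network with $N$ nodes and comparable numbers of rows and columns, when the graphon is $\beta$-H\"older in unobserved $d$-dimensional variables. If $\beta>d/4$, we reproduce every such $U$-statistic with a $C^\infty$ kernel up to $o_P(N^{-1/2})$, which gives Gaussian confidence intervals in the non-degenerate case. If $\beta<d/4$ and the kernel is not multi-affine, no estimator converges faster than $(\log N/N^2)^{2\beta/(4\beta+d)}$ uniformly over a large enough H\"older ball, so the root-$N$ rate is out of reach. For the squared $L^2$ norm of the graphon and $\beta\le1$, this lower bound is attained, logarithm included, by the value of a zero-sum game with no tuning parameter. The case $\beta=d/4$ is left open.

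\paragraph{Keywords.} bipartite networks, $U$-statistics, graphon functionals, row-column exchangeability, minimax rates, Central Limit Theorem

\section{Introduction}

Motif frequencies give access to many features of a random network, and their sampling error is well understood. Other natural questions are not about motifs. How far are the connection probabilities from a product of a row effect and a column effect? How much of the variability of an edge is due to the two nodes, and how much to chance? The answers involve squares, or other nonlinear functions, of individual connection probabilities. A binary network contains a single Bernoulli trial for each probability, and no covariate tells which probabilities are close to each other. This paper determines how much smoothness is needed to answer such questions at the rate available for motifs.

\paragraph{Exchangeable networks and graphons.}
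Let $Y$ be a dissociated row-column exchangeable (RCE) matrix with entries in $[0,1]$. It has an Aldous-Hoover-Kallenberg representation $Y_{ij}=\phi(\xi_i,\eta_j,\zeta_{ij})$ in terms of three independent i.i.d. families \cite{Kal}. The graphon and the latent matrix are
\[
w(x,y):=\E[\phi(x,y,\zeta_{11})],\qquad \Theta_{ij}:=w(\xi_i,\eta_j).
\]
We observe the first $m$ rows and $n$ columns of $Y$, where $N=m+n\to\infty$ and $m/N\to\rho\in(0,1)$. In a binary network, the $Y_{ij}$ are conditionally independent Bernoulli variables with parameters $\Theta_{ij}$.

\paragraph{$U$-statistics and latent $U$-statistics.}
A kernel is a $C^\infty$ function $h:\R^{p\times q}\to\R$ that is invariant under permutations of rows and of columns. For an $m\times n$ matrix $X$, let $U^h_N(X)$ be the average of $h$ over the $p\times q$ submatrices $X_{\bi,\bj}$. Le Minh, Donnet, Massol and Robin \cite{LDMR} gave a Hoeffding-type decomposition, a Central Limit Theorem and a variance estimator for $U_N^h(Y)$. Degenerate cases are studied in \cite{LM24,LM26}. Our object is the \emph{latent} $U$-statistic $U^h_N(\Theta)$ and its expectation
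\[
t_h(w):=\E[h(\Theta_{[p],[q]})],\qquad [p]:=\{1,\dots,p\}.
\]
Call $h$ \emph{multi-affine} if it is affine in each entry separately on $[0,1]^{p\times q}$. In that case $U_N^h(Y)$ is unbiased for $t_h(w)$, and \cite{LDMR} applies with no condition on $w$. On a binary network nothing else is obtained in this way, because every function on $\{0,1\}^{p\times q}$ has a multi-affine extension. The simplest functional left out is
\[
Q(w):=\E[\Theta_{11}^2].
\]
It enters the distance to the product model of \cite{OLR}. That distance is estimated in \cite{LDMR} for Poisson networks, by means of $Y_{ij}(Y_{ij}-1)$, which vanishes on binary data.

\paragraph{Estimation of graphons and of their functionals.}
Minimax rates for $\Theta$ and $w$ are studied in \cite{GLZ,KTV,DDK}. For $\beta$-H\"older graphons on $[0,1]^2$ with $\beta<1$, the mean squared error for $\Theta$ found in \cite{GLZ} is $N^{-2\beta/(\beta+1)}$. It is $o(N^{-1/2})$ only if $\beta>1/3$, so a method whose bias is the squared error of a graphon estimator would need that much smoothness. Skeja and Olhede \cite{SO} estimate the graphon entropy by plug-in, with nonparametric rates in the H\"older case and limit theorems for constant and product graphons. Castillo and Orbanz \cite{CO} study uniform estimation of some functionals, starting from block models. When covariates are observed, the threshold $d/4$ is classical for smooth functionals \cite{BR,BM,RLTV}, and variances can be estimated from pairs of close design points \cite{RLTV,SGWH}. Those methods use the covariates to locate the close points, which cannot be done here.

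\paragraph{Contribution.}
Suppose that $w$ is $\beta$-H\"older and that the latent variables have dimension $d$. We prove three results.
\begin{enumerate}
\item If $\beta>d/4$, then for every kernel there is a function of $Y$ that equals $U_N^h(\Theta)+o_P(N^{-1/2})$, and the asymptotic variance can be estimated. To first order, nothing is lost by observing the network instead of the probabilities. Smoothness in the row variable alone is enough.
\item If $\beta<d/4$, then for every kernel that is not multi-affine, the minimax error for binary networks over a large enough H\"older ball is at least of order
\[
\tau_N:=\Big(\frac{\log N}{N^2}\Big)^{\frac{2\beta}{4\beta+d}}\gg N^{-1/2}.
\]
\item If $\beta<d/4$ and $\beta\le1$, a linear program estimates $Q(w)$ at the rate $\tau_N$. The same rate follows for the distance to the product model when the edge density is bounded away from zero. For $d=1$, this covers every smoothness below the threshold.
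\end{enumerate}
To our knowledge, neither the threshold nor the rate $\tau_N$ was known for networks. The rate exploits a small number of pairs of rows that are much closer than typical nearest neighbors. The estimator never identifies these pairs. It plays pairs of rows against pairs of columns.

\paragraph{Outline.}
Section~\ref{sec:setting} states the smoothness conditions and the results of \cite{LDMR} that we need. Section~\ref{sec:rep} builds approximate replicates of the network, from which Section~\ref{sec:clt} derives asymptotic normality. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:game} the estimator that attains it. Section~\ref{sec:ex} contains examples. The lemmas are proved in the appendices.

\section{Latent $U$-statistics and smoothness conditions}\label{sec:setting}

\paragraph{Hoeffding-type decomposition.}
The matrix $\Theta$ is itself dissociated and RCE, and $h$ is bounded on $[0,1]^{p\times q}$. Let $\psi_1(\xi_1)$ and $\psi_2(\eta_1)$ be the conditional expectations of $h(\Theta_{[p],[q]})-t_h(w)$ given $\xi_1$ and given $\eta_1$. By the variance decomposition of \cite{LDMR},
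\begin{equation}\label{eq:hoeff}
U_N^h(\Theta)=t_h(w)+\frac pm\sum_{i=1}^m\psi_1(\xi_i)+\frac qn\sum_{j=1}^n\psi_2(\eta_j)+R,\qquad \E[R^2]\le\frac{C}{\min(m,n)^2},
\end{equation}
where $C$ depends only on $h$. Hence $\sqrt N(U_N^h(\Theta)-t_h(w))$ is asymptotically centered Gaussian with variance
\[
V^h=\frac{p^2}{\rho}\V[\psi_1(\xi_1)]+\frac{q^2}{1-\rho}\V[\psi_2(\eta_1)].
\]
For a matrix $X$, the $i$-th row average is the average of $h$ over the submatrices that contain row $i$, and column averages are defined likewise. Let $\widehat V^h_N(X)$ be obtained from $V^h$ by substituting the sample variances of the row averages and of the column averages. It is also shown in \cite{LDMR} that $\widehat V_N^h(\Theta)\to V^h$ in probability.

\paragraph{H\"older graphons.}
In the class $\cH(\beta,d,L)$, the variables $\xi_i$ and $\eta_j$ are uniform on $[0,1]^d$. The partial derivatives of $w:[0,1]^{2d}\to[0,1]$ up to order $\lceil\beta\rceil-1$ are bounded by $L$, and those of order $\lceil\beta\rceil-1$ are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Our first result needs less than this.

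\begin{definition}
The graphon satisfies $W(\alpha,D,L)$ if, for every $k\ge1$, there are $k$ linear subspaces of $L^2(\eta_1)$, each of dimension at most $D$, such that $w(\xi_1,\cdot)$ is almost surely within distance $Lk^{-\alpha}$ of one of them. Here $L^2(\eta_1)$ is the $L^2$ space of the law of $\eta_1$, and $D\ge1$.
\end{definition}

This is a bound on the nonlinear widths \cite{Tem} of the set of rows. Suppose that $\xi_1$ has any law on $[0,1]^d$ and that $w(\cdot,y)$ is $\beta$-H\"older uniformly in $y$. Taylor expansions in $x$ on $\lfloor k^{1/d}\rfloor^d$ cubes then give $W(\beta/d,D,L')$ for some $L'$, with $D=\binom{\lceil\beta\rceil-1+d}{d}$. The condition becomes weaker when $\alpha$ decreases, so we assume $0<\alpha<1/2$ without loss of generality.

\paragraph{Notations.}
The letters $c,C$ denote positive constants that depend on the fixed parameters ($h$, $\rho$, the smoothness class and the order $r$ below), but not on $N$ or on the law of $Y$ within the class. All bounds are for $N$ large enough.

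\section{Approximate replicates of the network}\label{sec:rep}

If we had several copies of $Y$ with the same $\Theta$ and independent noises, products of copies would estimate powers of $\Theta_{ij}$ without bias. We imitate such copies by replacing each row with linear combinations of other rows, in the spirit of synthetic controls \cite{ADH} and neighborhood smoothing \cite{ZLZ}. The replicates may be noisy. What matters is that their means are very close to $\Theta$.

Fix integers $r\ge1$ and $s$ with $\log^2N\le s\le N^{1/5}$, and set $b:=(r+1)sD$.

\begin{definition}
A group $g$ consists of pairwise disjoint subsets of $[m]$: a set $T_g$ of $3b$ targets, and sets $S_g^0,\dots,S_g^r$ of at most $sD$ donors each. A scheme $A$ is a family of groups together with $m\times m$ matrices $A^l=\sum_gA_g^l$, $0\le l\le r$, such that
\begin{enumerate}
\item the sets $T_g$ are disjoint, and each row is a donor in at most $\log_2m$ groups,
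\item $A_g^l$ is supported on $T_g\times S_g^l$, has rank at most $D$, and has entries in $[-1/s,1/s]$.
\end{enumerate}
\end{definition}

A scheme has at most $m/(3b)$ groups. Each matrix $B=A^l$ has a zero diagonal and satisfies
\begin{equation}\label{eq:norms}
\sum_{i'}|B_{ii'}|\le D,\qquad \sum_{i'}B_{ii'}^2\le\frac Ds,\qquad \sum_i|B_{ii'}|\le C\log N,\qquad \sum_iB_{ii'}^2\le\frac{C\log N}{s}\le\frac12.
\end{equation}
We measure the quality of a scheme by
\[
\cL(A):=\frac1m\sum_{l=0}^r\sum_{i=1}^m\Big\|w(\xi_i,\cdot)-\sum_{i'}A^l_{ii'}w(\xi_{i'},\cdot)\Big\|_{L^2}^2 .
\]

\begin{lemma}\label{lem:approx}
Under $W(\alpha,D,L)$, there is almost surely a scheme with $\cL(A)\le C(s/N)^{2\alpha}$.
\end{lemma}

\paragraph{Choice of a scheme.}
Ordinary least squares would favor donors with small noise variance, and these variances are unknown. We remove them from the criterion by weighting the rows. For $B=A^l$, let $\lambda\in\R^m$ solve
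\[
\lambda_{i'}+\sum_i\lambda_iB_{ii'}^2=1,\qquad i'\in[m].
\]
By the last bound in \eqref{eq:norms}, this is a fixed point equation for a sup-norm contraction that maps $[0,1]^m$ into $[1/2,1]^m$. The solution is therefore unique and lies in $[1/2,1]^m$. With $\Lambda=\mathrm{diag}(\lambda)$, the matrix
\[
M_B:=(I-B)^\top\Lambda(I-B)
\]
has unit diagonal, which is the unbiasedness condition of Rao \cite{Rao} for heteroscedastic noise. For a set $J$ of columns, let $\widehat A_J$ be a measurable minimizer, over the compact set of schemes, of
\[
\Gamma_J(A):=\frac1{m|J|}\sum_{l=0}^r\sum_{j\in J}Y_{\cdot j}^\top M_{A^l}Y_{\cdot j}.
\]

\begin{lemma}\label{lem:fit}
Under $W(\alpha,D,L)$, if $J$ is deterministic and $|J|\ge n/3$, then
\[
\E[\cL(\widehat A_J)]\le C\bigg[\Big(\frac sN\Big)^{2\alpha}+\sqrt{\frac{\log N}{sN}}+\frac{s\log N}{N}\bigg].
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:rep}. The factor $s^{-1/2}$ in the middle term comes from the rank constraint. It is what brings this term below $N^{-1/2}$.

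\section{Asymptotic normality}\label{sec:clt}

Split the columns into halves $J_1$ and $J_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Define the replicates $Z^0,\dots,Z^r$ by
\[
Z^l_{\cdot j}:=\widehat A^{\,l}_{J_2}Y_{\cdot j}\quad(j\in J_1),\qquad Z^l_{\cdot j}:=\widehat A^{\,l}_{J_1}Y_{\cdot j}\quad(j\in J_2).
\]
Their entries lie in $[-D,D]$. For $p\times q$ matrices $y,z^0,\dots,z^r$, set
\begin{align*}
F(z^0,\dots,z^r)&:=\sum_{k=0}^r\frac1{k!}\nabla^kh(z^0)[z^1-z^0,\dots,z^k-z^0],\\
\widetilde h(y;z^0,\dots,z^r)&:=\sum_{l=1}^rF(z^0,\dots,z^{l-1},y,z^{l+1},\dots,z^r)-(r-1)F(z^0,\dots,z^r).
\end{align*}
Estimating the terms of a Taylor expansion from independent copies is a familiar device \cite{Nem,RLTV}. The combination $\widetilde h$ also cancels the first-order effect of the bias of the copies. Let $\widehat U_a$ be the average of $\widetilde h(Y_{\bi,\bj};Z^0_{\bi,\bj},\dots,Z^r_{\bi,\bj})$ over the $p$-subsets $\bi$ of $[m]$ and the $q$-subsets $\bj$ of $J_a$. Our estimator is
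\[
\widehat U_N^h:=\frac{|J_1|}n\widehat U_1+\frac{|J_2|}n\widehat U_2 .
\]

\begin{theorem}\label{th:main}
Let $Y$ be a dissociated RCE matrix with entries in $[0,1]$ whose graphon satisfies $W(\alpha,D,L)$, with $0<\alpha<1/2$. Let $h$ be a kernel, $r\ge1$ and $\log^2N\le s\le N^{1/5}$. Then
\[
\E\big|\widehat U_N^h-U_N^h(\Theta)\big|\le C\bigg[\Big(\frac sN\Big)^{2\alpha}+\sqrt{\frac{\log N}{sN}}+\frac{s^2\log N}N+s^{-(r+1)/2}\bigg].
\]
The last term can be omitted if $h$ is a polynomial of degree at most $r$.
\end{theorem}

\begin{proof}
We study $\widehat U_1$, the other half being identical. Let $\cG$ be generated by all the $\xi_i$, all the $\eta_j$, and the columns of $Y$ in $J_2$. The scheme $\widehat A=\widehat A_{J_2}$ is $\cG$-measurable. Given $\cG$, the entries of $Y$ in $J_1$ are independent with means $\Theta_{ij}$.

\emph{Conditional mean.} The support of row $i$ is the set made of $i$ and, if $i\in T_g$, of the donors of $g$. A support has at most $b+1$ elements, and a row lies in at most $1+3b\log_2m$ supports. Thus all but a fraction $Cs^2\log N/N$ of the sets $\bi$ consist of rows with pairwise disjoint supports. Since $\widetilde h$ and $h$ are bounded on the relevant domain, the exceptional sets contribute $O(s^2\log N/N)$.

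Take $\bi$ with disjoint supports and $\bj\subset J_1$, and drop these indices. Given $\cG$, the submatrices $Y,Z^0,\dots,Z^r$ are independent. Write $e^l:=\E[Z^l\mid\cG]-\Theta$. As $F$ is affine in each of $z^1,\dots,z^r$,
\[
\E[\widetilde h\mid\cG,Z^0]=\widetilde h(\Theta;Z^0,\Theta+e^1,\dots,\Theta+e^r).
\]
Expand $F(Z^0,\Theta+e^1,\dots,\Theta+e^r)=\sum_{I\subset[r]}F_I$, where $F_I$ is multilinear in $(e^l)_{l\in I}$. The coefficient of $F_I$ in $\widetilde h$ is $(r-|I|)-(r-1)=1-|I|$, so the linear terms disappear. The $e^l$ are bounded, and $F_\emptyset$ is the Taylor polynomial of $h$ at $Z^0$ evaluated at $\Theta$. Therefore
\[
\big|\E[\widetilde h\mid\cG,Z^0]-h(\Theta)\big|\le C\sum_{l=1}^r|e^l|^2+C|Z^0-\Theta|^{r+1},
\]
without the last term if $h$ is a polynomial of degree at most $r$. By \eqref{eq:norms} and Hoeffding's inequality,
\[
\E[|Z^0-\Theta|^{r+1}\mid\cG]\le C|e^0|^2+Cs^{-(r+1)/2}.
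\]
For $j\in J_1$, the variable $\eta_j$ is independent of $(\widehat A,(\xi_i)_i)$. So the average of $\sum_{l=0}^r|e^l|^2$ over all $(\bi,\bj)$ has expectation $pq\,\E[\cL(\widehat A)]$, which is bounded in Lemma~\ref{lem:fit}. This shows that $\E[\widehat U_1\mid\cG]$ is within the announced $L^1$ distance of the latent $U$-statistic computed on $[m]\times J_1$.

\emph{Conditional variance.} The function $\widetilde h$ is Lipschitz on bounded sets. By the third bound in \eqref{eq:norms}, changing one entry of $Y$ in $J_1$ changes $\widehat U_1$ by at most $C\log N/N^2$. The Efron-Stein inequality gives $\V[\widehat U_1\mid\cG]\le C\log^2N/N^2$.

\emph{Recombination.} Apply \eqref{eq:hoeff} to the two halves and to the whole matrix. The weighted average of the two latent $U$-statistics has the same constant and first-order terms as $U_N^h(\Theta)$. Their difference is thus $O(1/N)$ in $L^2$.
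\end{proof}

\begin{corollary}\label{cor:clt}
In Theorem~\ref{th:main}, suppose that $\alpha>1/4$, which can be arranged on $\cH(\beta,d,L)$ whenever $\beta>d/4$. If $h$ is a polynomial, take $r\ge\deg h$ and $s=\lceil\log^2N\rceil$. Otherwise, take $s=\lceil N^\gamma\rceil$ with $0<\gamma<\min\{1/5,1-1/(4\alpha)\}$ and $(r+1)\gamma>1$. Then
\[
\E\big|\widehat U_N^h-U_N^h(\Theta)\big|=o(N^{-1/2})
\]
uniformly over the class. For each law in the class, $\widehat V_N^h(Z^0)\to V^h$ in probability, and if $V^h>0$,
\[
\sqrt{\frac N{\widehat V_N^h(Z^0)}}\,\big(\widehat U_N^h-t_h(w)\big)\xrightarrow[N\to\infty]{\mathcal D}\mathcal N(0,1).
\]
\end{corollary}

\begin{proof}
Each term in the bound of Theorem~\ref{th:main} is $o(N^{-1/2})$. Next, $\delta_N:=(mn)^{-1}\sum_{i,j}(Z^0_{ij}-\Theta_{ij})^2$ has expectation at most $\max_a\E[\cL(\widehat A_{J_a})]+D/s\to0$. Since $h$ is Lipschitz on $[-D,D]^{p\times q}$, Jensen's inequality shows that the row averages of $Z^0$ and of $\Theta$ differ by at most $C\delta_N$ in mean square. The same holds for the column averages. All these averages are bounded, so $\widehat V_N^h(Z^0)-\widehat V_N^h(\Theta)\to0$ in probability. We conclude with Section~\ref{sec:setting} and Slutsky's theorem.
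\end{proof}

\begin{remark}
For polynomial kernels, the procedure needs an upper bound on $D$, but neither $\alpha$ nor $L$. Minimizing $\Gamma_J$ is a combinatorial problem, and we do not claim that it can be solved in polynomial time.
\end{remark}

\section{Lower bound below the threshold}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $0<\beta<d/4$ and let $h$ be a kernel that is not multi-affine. There are $L_0$ and $c>0$ such that, for binary networks, $L\ge L_0$ and $N$ large enough,
\[
\inf_{\widehat t}\sup_{w\in\cH(\beta,d,L)}\PP_w\big(|\widehat t-t_h(w)|\ge c\,\tau_N\big)\ge\frac13 ,
\]
where the infimum is over all estimators. For $t_h=Q$, one can take $L_0=1$.
\end{theorem}

We add a fine pattern of random signs to a smooth graphon. A sign that affects a single entry is invisible, so the pattern shows only through nodes that share their signs. Under one hypothesis the pattern fills a fixed region. Under the other, it is confined to a few rows and columns, arranged so as to produce the same coincidences. The three lemmas of this section are proved in Appendix~\ref{app:lower}.

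\begin{lemma}\label{lem:base}
If $h$ is not multi-affine, there are a $C^\infty$ graphon $w_0:[0,1]^{2d}\to(0,1)$, a cube $\Omega\subset[0,1]^d$ and $c_0\ne0$ such that, as $\varepsilon\to0$,
\[
t_h(w_0+\varepsilon v)=t_h(w_0)+c_0\varepsilon^2\|v\|_2^2+O(\varepsilon^3),
\]
uniformly over the functions $v$ supported on $\Omega^2$ with $|v|\le1$ and $\int v(x,\cdot)dx=\int v(\cdot,y)dy=0$. For $t_h=Q$, one can take $w_0\equiv1/2$.
\end{lemma}

Set $\alpha=\beta/d$. With a small constant $c_1>0$ to be chosen, let
\[
k:=\Big\lceil(N^2/\log N)^{1/(4\alpha+1)}\Big\rceil,\qquad T:=\frac{N^2}k,\qquad \varepsilon:=c_1k^{-\alpha},\qquad \omega:=\frac{4N}k .
\]
Since $0<\alpha<1/4$, there is $\gamma>0$ such that
\begin{equation}\label{eq:par}
N^{1+\gamma}\le k\le N^2,\qquad T\varepsilon^4\le c_1^4\log N,\qquad \varepsilon^2\asymp\tau_N .
\end{equation}

\begin{lemma}\label{lem:match}
There are functions $\nu_0,\nu_1\ge0$ on the integers $1\le u\le Ck\log N/N$, with $\nu_0(1)=0$ and $\nu_1(1)=k$, such that for $\iota\in\{0,1\}$,
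\[
\sum_uu^2\nu_\iota(u)\le Ck,\qquad\sum_{u>1}u\,\nu_\iota(u)\le CN\log N,
\]
and the numbers $a_\iota(t):=\sum_u\nu_\iota(u)e^{-\omega u}(\omega u)^t/t!$ satisfy $\sum_{t\ge2}|a_0(t)-a_1(t)|\to0$.
\end{lemma}

This lemma uses Chebyshev moment matching, as Wu and Yang \cite{WY} do for the support size of a distribution.

\paragraph{The two priors.}
A \emph{layout} under hypothesis $\iota$ is a random list of cells. Independently for each $u$, it has a Poisson number, with mean $\nu_\iota(u)$, of \emph{active} cells of size $u$. Under hypothesis $0$ only, it also has
\[
k_0:=\big\lfloor(a_1(1)-a_0(1))/\omega\big\rfloor=ke^{-\omega}+O(N\log N)=k(1+o(1))
\]
\emph{passive} cells of size $1$. The total size $B$ has mean $k(1+o(1))$ and variance $O(k)$, so $B/k\to1$ in probability.

Cut $\Omega$ into $B$ boxes of equal volume, by splitting the longest side in the ratio $\lfloor B/2\rfloor:\lceil B/2\rceil$ and iterating. The ratio of any two sides of a box remains at most $3$. Give $u$ boxes to each cell of size $u$. Fix a nonzero $C^\infty$ function $\varphi_0$ with compact support in $(0,1)^d$, $|\varphi_0|\le1$ and $\int\varphi_0=0$. Let $\varphi$ be $\varphi_0$ transported affinely to each box, and $0$ outside $\Omega$.

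Draw independent layouts for the rows and for the columns, with functions $\varphi$ and $\varphi'$, and independent uniform signs $S_{aa'}$ for all pairs of cells. For $x$ in the row cell $a$ and $y$ in the column cell $a'$, set
\[
v(x,y):=\varphi(x)\varphi'(y)\,S_{aa'}\,\mathbf 1\{a\text{ or }a'\text{ is active}\}.
\]
Set $v=0$ elsewhere, or everywhere if a layout is empty. Let $\PP_\iota$ be the marginal law of the binary network with graphon $w=w_0+\varepsilon v$ under hypothesis $\iota$.

\begin{lemma}\label{lem:tv}
If $c_1$ is small enough, then $\TV(\PP_0,\PP_1)\le1/4$ for $N$ large enough.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
With prior probability tending to one, all boxes have sides of order $k^{-1/d}$. The derivatives of $v$ of order $j$ are then $O(k^{j/d})$, and the $\beta$-H\"older norm of $\varepsilon v$ is at most $Cc_1$, with $C$ independent of $c_1$. So $w\in\cH(\beta,d,L_0)$ for some $L_0$ depending on $w_0$. If $w_0\equiv1/2$ and $c_1$ is small, $L_0=1$ works.

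Under hypothesis $1$ all boxes are active. Under hypothesis $0$ the proportion of active boxes tends to zero in probability. Hence $\|v\|_2^2\to\iota c_2$ in probability, where $c_2=\mathrm{vol}(\Omega)^2\|\varphi_0\|_2^4$. Lemma~\ref{lem:base} gives
\[
t_h(w)=t_h(w_0)+c_0\varepsilon^2(\iota c_2+o_P(1)).
\]
Suppose that an estimator has error below $|c_0|c_2\varepsilon^2/3$ with probability at least $2/3$ throughout the class. It then yields a test between $\PP_0$ and $\PP_1$ whose two error probabilities add up to at most $2/3+o(1)$. By Lemma~\ref{lem:tv}, this sum is at least $3/4$, a contradiction. Since $\varepsilon^2\asymp\tau_N$, the theorem follows.
\end{proof}

\section{Optimal estimation of the quadratic functional}\label{sec:game}

Below the threshold, Theorem~\ref{th:main} gives the rate $N^{-2\beta/d}$ for $Q$, up to logarithms. This is polynomially slower than $\tau_N$. To close the gap, define for $i\ne i'$ and $j\ne j'$
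\[
R_{ii'}:=\frac1n\sum_{j=1}^nY_{ij}Y_{i'j},\qquad C_{jj'}:=\frac1m\sum_{i=1}^mY_{ij}Y_{ij'} .
\]
Consider the zero-sum game in which one player picks two rows and the other picks two columns, with value
\[
\widehat Q_N:=\max_\pi\min_\sigma\sum_{i\ne i'}\sum_{j\ne j'}\sigma_{ii'}\pi_{jj'}\Big(R_{ii'}+C_{jj'}-\frac{Y_{ij}Y_{i'j}+Y_{ij'}Y_{i'j'}}2\Big).
\]
Here $\sigma$ and $\pi$ range over probability distributions on pairs. This is a linear program with $O(N^2)$ variables and constraints. The term $C_{jj'}$ rewards the column player for finding nearly identical columns. The other two terms let the row player penalize a selection of columns that is not representative.

\begin{theorem}\label{th:game}
Let $0<\beta\le1$ and $\beta<d/4$. If $Y$ has entries in $[0,1]$ and $w\in\cH(\beta,d,L)$, then $\E|\widehat Q_N-Q(w)|\le C\tau_N$. Consequently, for binary networks and $L\ge1$,
\[
\inf_{\widehat Q}\sup_{w\in\cH(\beta,d,L)}\E_w|\widehat Q-Q(w)|\asymp\Big(\frac{\log N}{N^2}\Big)^{\frac{2\beta}{4\beta+d}} .
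\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{th:lower}. For the upper bound, it is enough to exhibit a good strategy for each player. These strategies are allowed to depend on the latent variables.

Let $\alpha=\beta/d$ and divide $[0,1]^d$ into $k\asymp(N^2/\log N)^{1/(4\alpha+1)}$ equal cubes. Set $T=N^2/k=o(N)$ and
\[
\delta:=C'\big(k^{-2\alpha}+\sqrt{\log N/T}\big)\asymp\tau_N,
\]
with $C'$ large. In each cube that contains at least two of the $\xi_i$, select the two with the smallest indices. Let $\sigma^*$ be uniform on the selected pairs, and define $\pi^*$ in the same way from the $\eta_j$. The number of selected pairs is a sum of negatively correlated indicators, with mean of order $T$. By Chebyshev's inequality, it is at least $cT$ on both sides, except with probability $O(1/T)$.

Given their number, the selected cubes form a uniform sample without replacement. Given the cubes of all the nodes, the selected points are independent and uniform in their cubes. Averages over selected pairs can therefore be controlled by two uses of Hoeffding's inequality \cite{Hoe}: first given the cubes, then for sampling without replacement.

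Let $Q_j:=\int w(x,\eta_j)^2dx$ and $G_{ii'}:=\int w(\xi_i,y)w(\xi_{i'},y)dy$. If $X,X'$ are independent and uniform in a uniformly chosen cube, then for every $y$,
\[
\E[w(X,y)w(X',y)]=\int w(x,y)^2dx-\tfrac12\E[(w(X,y)-w(X',y))^2],
\]
and the last term is $O(k^{-2\alpha})$ because $\beta\le1$. We now condition on the $\eta_j$ for the first line below, and on the $\xi_i$ for the second. A union bound shows that, with probability $1-O(1/T)$, for all $j\ne j'$ and $i\ne i'$,
\begin{align}
\Big|\sum_{i,i'}\sigma^*_{ii'}Y_{ij}Y_{i'j}-Q_j\Big|&\le\delta,& \Big|C_{jj'}-\int w(x,\eta_j)w(x,\eta_{j'})dx\Big|&\le\delta,\label{eq:g1}\\
\Big|\sum_{j,j'}\pi^*_{jj'}\frac{Y_{ij}Y_{i'j}+Y_{ij'}Y_{i'j'}}2-G_{ii'}\Big|&\le\delta,& |R_{ii'}-G_{ii'}|&\le\delta.\label{eq:g2}
\end{align}
With the same order of probability, $|n^{-1}\sum_jQ_j-Q(w)|\le\delta$. Averaging the first bound of \eqref{eq:g1} over $j$, and then exchanging the roles of rows and columns, we also get
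\begin{equation}\label{eq:g3}
\Big|\sum\sigma^*_{ii'}R_{ii'}-Q(w)\Big|\le2\delta,\qquad\Big|\sum\pi^*_{jj'}C_{jj'}-Q(w)\Big|\le2\delta .
\end{equation}

The second bound of \eqref{eq:g1} implies $C_{jj'}\le(Q_j+Q_{j'})/2+\delta$. By \eqref{eq:g1} and \eqref{eq:g3}, every pair of columns thus earns at most $Q(w)+4\delta$ against $\sigma^*$. By \eqref{eq:g2} and \eqref{eq:g3}, the strategy $\pi^*$ earns at least $Q(w)-4\delta$ against every pair of rows. So $|\widehat Q_N-Q(w)|\le4\delta$ with probability $1-O(1/T)$. The payoffs are bounded and $1/T=O(\delta)$, which ends the proof.
\end{proof}

\begin{remark}
The estimator $\widehat Q_N$ does not depend on $\beta$, $d$ or $L$. The logarithm in $\tau_N$ is not a cost of adaptation, since Theorem~\ref{th:lower} holds when these parameters are known.
\end{remark}

\section{Examples for bipartite network analysis}\label{sec:ex}

\paragraph{Distance to the product model.}
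Let $t_0=\E[\Theta_{11}]>0$, and let $f,g$ be the marginals of $w/t_0$. The dissimilarity introduced in \cite{LDMR} is
\[
\Delta(w):=\|w/t_0-f\otimes g\|_2^2=\frac{Q(w)}{t_0^2}-\frac{2t_1}{t_0^3}+\frac{t_2t_3}{t_0^4},
\]
where $t_1=\E[\Theta_{11}\Theta_{12}\Theta_{22}]$, $t_2=\E[\Theta_{11}\Theta_{12}]$ and $t_3=\E[\Theta_{11}\Theta_{21}]$ are motif densities.

\begin{corollary}
Consider binary networks with $w\in\cH(\beta,d,L)$, $L\ge1$, and $t_0\ge t_*$ for a fixed $t_*\in(0,1/2]$.
\begin{enumerate}
\item If $\beta>d/4$, there is an estimator such that $\sqrt N(\widehat\Delta_N-\Delta(w))$ has the same centered Gaussian limit, possibly degenerate, as for the estimator built from the $U$-statistics of $\Theta$.
\item If $\beta<d/4$, the minimax mean absolute error for $\Delta(w)$ is at least $c\tau_N$. It is of exact order $\tau_N$ if also $\beta\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
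For the first point, apply Corollary~\ref{cor:clt} to the five symmetrized kernels, then use \eqref{eq:hoeff} and the delta method. For the lower bound, the priors of Section~\ref{sec:lower} with $w_0\equiv1/2$ have $t_0=1/2$ and $f=g=1$, so that $\Delta(w)=4Q(w)-1$. For the upper bound, estimate $Q$ by $\widehat Q_N$ and $t_0,\dots,t_3$ by $U$-statistics of $Y$, truncating the estimate of $t_0$ at $t_*$. These four $U$-statistics have errors $O(N^{-1/2})=o(\tau_N)$.
\end{proof}

\paragraph{Interaction and noise.}
In the decomposition of \cite{LDMR}, the term of order $(1,1)$ of $Y_{11}$ mixes the interaction between two nodes with the noise $Y_{11}-\Theta_{11}$. The interaction has variance $Q-t_2-t_3+t_0^2$ and, for binary networks, the noise has variance $t_0-Q$. Our results show that these two components can be separated at the root-$N$ rate when $\beta>d/4$, and not uniformly so when $\beta<d/4$.

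\paragraph{Multigraph densities and entropy.}
Symmetrized monomials give the densities of bipartite multigraphs. Such a kernel is multi-affine exactly when the multigraph has no multiple edge. Thus one multiple edge is enough to create the threshold $d/4$, and further multiple edges do not move it. Corollary~\ref{cor:clt} also gives confidence intervals for the graphon entropy when $\beta>d/4$, $V^h>0$, and $w$ takes its values in a known compact subinterval of $(0,1)$. It suffices to extend the binary entropy smoothly outside this interval.

\begin{remark}
We have not decided whether root-$N$ estimation is possible at $\beta=d/4$. Below the threshold, we do not know whether $\tau_N$ is attainable for general kernels, or for $\beta>1$.
\end{remark}

\appendix

\section{Proofs of the results of Section~\ref{sec:rep}}\label{app:rep}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Any finite family of vectors contains a basis of its span in which all the vectors of the family have coordinates in $[-1,1]$. Indeed, a basis of maximal volume has this property by Cramer's rule. Such a basis is called a barycentric spanner \cite{AK}.

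We build the scheme in rounds. Suppose that $m'\ge16b$ rows have not yet been made targets. Apply $W(\alpha,D,L)$ with $k=\lfloor m'/(16b)\rfloor\ge m'/(32b)$. Assign each of these rows to a nearest subspace, and let $v_i$ be the projection of $w(\xi_i,\cdot)$ on it. Cut each of the $k$ classes into sets of $4b$ rows. At most $4bk\le m'/4$ rows are left over.

In each set, remove successively $(r+1)s$ barycentric spanners, each one for the vectors $v_i$ still present. This removes at most $b$ rows. Choose $3b$ of the other rows as targets, and form each donor set $S^l_g$ from $s$ of the spanners. For a target $i$, let the $i$-th row of $A_g^l$ consist of the coordinates of $v_i$ in these $s$ spanners, divided by $s$. The entries lie in $[-1/s,1/s]$. The row is a linear function of $v_i$, so $A_g^l$ has rank at most $D$. Finally, $\sum_{i'}A^l_{ii'}v_{i'}=v_i$, whence
\[
\Big\|w(\xi_i,\cdot)-\sum_{i'}A^l_{ii'}w(\xi_{i'},\cdot)\Big\|_{L^2}\le(1+D)Lk^{-\alpha}\le C(b/m')^\alpha .
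\]
The round creates at least $9m'/16$ targets, so $m'\le2^{-t}m$ after $t$ rounds. There are thus at most $\log_2m$ rounds, and a row is a donor at most once per round. We stop when fewer than $16b$ rows remain. Each of them has error at most $1$. Since $2\alpha<1$,
\[
\cL(A)\le\frac Cm\sum_{t\ge0}b^{2\alpha}(2^{-t}m)^{1-2\alpha}+\frac{Cb}m\le C(s/N)^{2\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Restrict all matrices to the columns in $J$, and put $n'=|J|$ and $E=Y-\Theta$. Let $G$ be the matrix $EE^\top/n'$ with its diagonal set to zero. For $u\in\R^m$, let $f_u(y)=(\sum_iu_iw(\xi_i,y))^2$. Write $Pf_u$ for its integral and $P_Jf_u$ for its average over $(\eta_j)_{j\in J}$. Set $\delta^2=C'b\log N/N$, which tends to zero. For $C'$ large, the following statements hold with probability at least $1-1/N$, simultaneously for all sets $S$ of $4b$ rows.
\begin{enumerate}
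\item[(a)] The submatrix $G_{S,S}$ has operator norm at most $\delta$.
\item[(b)] The projection of any row of $E$ on the span of the rows $(\Theta_{i\cdot})_{i\in S}$ has norm at most $\delta\sqrt{n'}$.
\item[(c)] If $u$ is supported on $S$ and $\|u\|_1\le1+D$, then $|P_Jf_u-Pf_u|\le Pf_u/2+\delta^2$.
\end{enumerate}
For (a), condition on the latent variables and fix a unit vector $u$. Then $u^\top Gu$ is the average of the independent centered variables $(u^\top E_{\cdot j})^2-\sum_iu_i^2E_{ij}^2$, which are sub-exponential with an absolute constant. Apply Bernstein's inequality on $1/4$-nets of the unit spheres of all the $\R^S$, which have at most $(9m)^{4b}$ points in total. For (b), under the same conditioning, apply Hoeffding's inequality to each row of $E$ on $1/2$-nets of the unit spheres of the spans, which have at most $(5m)^{4b}$ points. For (c), condition on the $\xi_i$. The $f_u(\eta_j)$ are then i.i.d., nonnegative and bounded, so their variance is at most $CPf_u$. Apply Bernstein's inequality on a net of mesh $1/N$ in $\ell^1$, with at most $(CNm)^{4b}$ points.

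Assume (a), (b) and (c). Fix a scheme, and let $u_i^l$ be the $i$-th row of $I-A^l$. It has at most $4b$ nonzero entries, and $\|u_i^l\|_1\le1+D$. We have $\cL(A)=m^{-1}\sum_{l,i}Pf_{u_i^l}$, and we define $\cL_J(A)$ in the same way with $P_J$. Because $M_{A^l}$ has unit diagonal,
\[
\Gamma_J(A)-\frac{r+1}{mn'}\|E\|_F^2=\frac1m\sum_{l,i}\lambda_i^lP_Jf_{u_i^l}+\frac2{mn'}\sum_{l,i}\lambda_i^l\langle u_i^l\Theta,u_i^lE\rangle+\frac1m\sum_l\langle M_{A^l},G\rangle,
\]
where $\lambda^l$ are the weights of $A^l$. The term subtracted on the left does not depend on $A$.

The first term on the right lies between $\cL_J(A)/2$ and $\cL_J(A)$. By (b), the absolute value of the second is at most
\[
\frac{2(1+D)\delta}m\sum_{l,i}(P_Jf_{u_i^l})^{1/2}\le\frac{\cL_J(A)}4+C\delta^2 .
\]
For the third, write $B=A^l$ and $B_g=A_g^l$. The target sets are disjoint, and $G$ is symmetric with zero diagonal, so
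\[
\langle M_B,G\rangle=\sum_g\langle B_g^\top\Lambda B_g-2\Lambda B_g,G\rangle .
\]
We have $\|B_g\|_F^2\le3(r+1)D^2$. The matrix paired with $G$ therefore has nuclear norm at most $\|B_g\|_F^2+2\sqrt D\|B_g\|_F\le C$, and it is supported on $S\times S$ for a set $S$ of $4b$ rows. By (a) and the bound on the number of groups, the third term is at most $C\delta/b$ in absolute value.

Since $\widehat A_J$ minimizes $\Gamma_J$, we obtain $\cL_J(\widehat A_J)\le5\cL_J(A)+C(\delta^2+\delta/b)$ for every scheme $A$. By (c), $\cL(\widehat A_J)\le15\cL(A)+C(\delta^2+\delta/b)$. Take for $A$ the scheme of Lemma~\ref{lem:approx}. As $\cL$ is bounded, the exceptional event adds only $O(1/N)$ to the expectation.
\end{proof}

\section{Proofs of the results of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Construction of the priors}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
By the symmetry of $h$, there is $\theta^*\in(0,1)^{p\times q}$ with $\partial_{11}^2h(\theta^*)\ne0$, where $\partial_{ij}$ is the derivative in entry $(i,j)$. Consider the block model with matrix $\theta^*$, row class proportions $a_1,\dots,a_p$ and column class proportions $a'_1,\dots,a'_q$. Take the expectation of $\partial_{11}^2h(\Theta_{[p],[q]})$ given that row $1$ and column $1$ are both in their first class. It is a bihomogeneous polynomial in $(a,a')$, and its coefficient of $a_2\cdots a_pa'_2\cdots a'_q$ is $(p-1)!(q-1)!\,\partial^2_{11}h(\theta^*)$. So it is nonzero for some positive proportions.

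Realize the classes as slabs of $[0,1]^d$, and replace their indicators with smooth partitions of unity that differ from them only on thin layers. If the layers are thin enough, we obtain a smooth $w_0$ and a cube $\Omega$, contained in the first row slab and in the first column slab, with the following properties. The function $w_0(x,\cdot)$ is the same for all $x\in\Omega$, the function $w_0(\cdot,y)$ is the same for all $y\in\Omega$, and
\[
c_0:=\frac{pq}2\,\E[\partial_{11}^2h(\Theta^0)\mid\xi_1,\eta_1\in\Omega]\ne0,
\]
where $\Theta^0$ is the $p\times q$ latent matrix of $w_0$.

Expand $h$ to second order around $\Theta^0$, writing $v_{ij}=v(\xi_i,\eta_j)$. The remainder is $O(\varepsilon^3)$. Consider a linear term, or a term in $v_{ij}v_{i'j'}$ with $(i,j)\ne(i',j')$. One of the variables $\xi_i,\eta_j$ appears in only one factor $v$, and $\Theta^0$ does not change when this variable moves in $\Omega$. Integrating it out gives zero. By symmetry, the $pq$ remaining terms add up to $c_0\varepsilon^2\|v\|_2^2$. The statement about $Q$ is immediate.
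\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Let $K=\lceil4\log N\rceil$, $u_0=\lceil1/(20K\omega)\rceil$ and $u_1=K^2u_0$. By \eqref{eq:par}, $u_0\to\infty$ and $\omega u_1\le K/16$. Let $P$ be a polynomial of degree at most $K$, and $\|P\|$ its supremum norm on $[u_0,u_1]$. Markov's inequality gives $\|P'\|\le2K^2\|P\|/(u_1-u_0)\le\|P\|$. Hence $\|P\|$ is at most twice the maximum of $|P|$ over the integers of the interval. The extremal property of the Chebyshev polynomial $T_K$ gives
\[
|P(1)|\le T_K\Big(1+\frac2{K^2-1}\Big)\|P\|\le C\|P\| .
\]
By the Hahn-Banach theorem, there is a signed measure $\mu$ on the integers of $[u_0,u_1]$ such that $\sum_u|\mu(u)|\le C$ and $\sum_u\mu(u)u^j=1$ for $0\le j\le K$. Set
\[
\nu_0(u):=k\mu^+(u)/u^2,\qquad\nu_1(u):=k\mathbf 1\{u=1\}+k\mu^-(u)/u^2 .
\]
The first two bounds follow, because $k/u_0\le CN\log N$. Moreover, $\nu_0$ and $\nu_1$ have the same moments of orders $2,\dots,K$. Expanding $e^{-\omega u}$ in the definition of $a_\iota(t)$, we get
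\[
\sum_{t\ge2}|a_0(t)-a_1(t)|\le\sum_u(\nu_0+\nu_1)(u)\sum_{j>K}\frac{(2\omega u)^j}{j!}\le Ck\sum_{j>K}(e/8)^j\le Cke^{-K}\to0.\qedhere
\]
\end{proof}

\subsection{Comparison of the two laws}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Give each node a uniformly chosen box of its layout and an independent \emph{mark}. The mark records whether the latent variable lies in $\Omega$, its relative position in the box if it does, and its value if it does not. The marks are independent of the layouts and have the same law under both hypotheses. They determine $\Theta^0_{ij}=w_0(\xi_i,\eta_j)$, $\varphi_i=\varphi(\xi_i)$ and $\varphi_j'=\varphi'(\eta_j)$. We condition on them throughout. Every node now belongs to a cell, and is called active or passive accordingly.

The \emph{reduced partition} of the rows puts together the rows of each active cell and leaves each passive row alone. The columns have a reduced partition as well. Let $\PP_\iota^*$ be the following law: draw both reduced partitions under hypothesis $\iota$, attach an independent sign $S$ to each pair of blocks, and draw Bernoulli entries with means $\Theta^0_{ij}+\varepsilon\varphi_i\varphi'_jS$. Then $\PP_1^*=\PP_1$. We show that $\PP_1^*$ is close to $\PP_0^*$, and then that $\PP_0^*$ is close to $\PP_0$.

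\medskip\noindent\emph{Step 1: the reduced partitions.}
Given the layout, sample a Poisson number of rows with mean $\omega B$. The boxes receive independent Poisson numbers of rows with mean $\omega$. By the marking theorem, the numbers of blocks of sizes $t=1,2,\dots$ in the reduced partition are independent Poisson variables. Their means are $a_\iota(t)$, except that $\omega k_0$ is added when $\iota=0$ and $t=1$. By Lemma~\ref{lem:match} and the choice of $k_0$, the two sequences of means are at $\ell^1$ distance at most $\omega+o(1)$, and this bounds the total variation distance between the counts. Given the counts, the partition is uniform by exchangeability. At least $m$ rows are sampled with probability tending to one, so we can restrict the partition to the first $m$ rows. The columns are treated in the same way. Thus $\TV(\PP_0^*,\PP_1^*)\to0$.

\medskip\noindent\emph{Step 2: separating the passive nodes.}
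From now on we work under hypothesis $0$. Let $\PP'$ be obtained from $\PP_0$ by giving each passive column a passive cell of its own. If we then do the same for the passive rows, we obtain $\PP_0^*$, because a sign that affects only one Bernoulli entry averages out. We prove that $\TV(\PP_0,\PP')\le1/10$. The same argument with rows and columns exchanged gives $\TV(\PP',\PP_0^*)\le1/10$, and the lemma follows.

Call a row \emph{lone} if no other row is in its cell, and write $|a|$ for the number of rows in cell $a$. Let $I$ be the set of active lone rows. By Lemma~\ref{lem:match},
\[
\E\Big[\mathbf 1\{B\ge k/2\}\sum_a|a|(|a|-1)\Big]\le CT,\qquad \E\big[\mathbf 1\{B\ge k/2\}|I|\big]\le CT\log N .
\]
When $B\ge k/2$, each cell is also chosen with probability $O(\log N/N)$. Fix a small $\kappa>0$. For a large constant $H$, not depending on $c_1$, we have with probability at least $1-\kappa$
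\begin{equation}\label{eq:good}
\sum_{|a|\ge2}|a|^2\le HT,\qquad|I|\le HT\log N,\qquad\max_a|a|\le\log^2N .
\end{equation}
Since $T=o(N)$, at least $m/2$ rows are then lone.

Condition on the set of active columns and their cells, on the partition of the rows by cells, on the status (active or passive) of the rows that are not lone, and on $|I|$. Assume \eqref{eq:good}. Two independent unknowns remain. The set $I$ is a uniform subset of the lone rows with the given size. The map $z$ that sends passive columns to their cells has i.i.d. uniform values in $[k_0]$.

The entries in the active columns have the same conditional law under $\PP_0$ and $\PP'$, and they are independent of $(I,z)$ and of the other entries. We discard them. Under $\PP'$, the law of the remaining entries does not depend on $I$.

Let $a$ be a lone row or an active cell with several rows, and let $j$ be a passive column. The law of $(Y_{ij})_{i\in a}$ with sign $S$ has a density of the form $1+S\ell_{aj}$ with respect to the even mixture of the two signs. Under $\PP'$, the $\ell_{aj}$ are independent and centered. The second moment of $\ell_{aj}$ is at most the squared Hellinger distance between the laws for the two signs, so
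\[
\chi_{aj}:=\E'[\ell_{aj}^2]\le\chi_a:=C\varepsilon^2|a|=o(1).
\]
Given $(I,z)$, the likelihood ratio with respect to $\PP'$ is
\[
\mathcal R_{I,z}=\prod_{a\text{ active}}\E_S\prod_j\big(1+S_{z(j)}\ell_{aj}\big),
\]
where $S$ is a vector of $k_0$ independent signs.

\medskip\noindent\emph{Step 3: a truncated second moment.}
Let $D_0=\lceil2/\gamma\rceil$. Call $z$ \emph{regular} if no cell receives more than $D_0$ columns and at most $HT$ columns share their cell with another column. The first condition fails with probability at most $n^{D_0+1}/k_0^{D_0}\to0$. By Markov's inequality, after increasing $H$, the map $z$ is regular with probability at least $1-\kappa$. Set $\mathcal R=\E_{I,z}[\mathbf 1\{z\text{ regular}\}\mathcal R_{I,z}]$.

Let $(I,z)$ and $(I',z')$ be independent copies, with $z$ and $z'$ regular. Then
\[
\E'[\mathcal R_{I,z}\mathcal R_{I',z'}]=\prod_{a\text{ active in both}}\E_{S,S'}\prod_j\big(1+\chi_{aj}S_{z(j)}S'_{z'(j)}\big).
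\]
Form the bipartite multigraph on two copies of $[k_0]$ with one edge $(z(j),z'(j))$ for each passive column $j$. Let $t$ be the number of edges that lie on a cycle, where two parallel edges count as a cycle. These columns share their cells, so $t\le HT$. When the inner product is expanded, only edge sets with even degrees survive, and each of them is an edge-disjoint union of cycles. All degrees are at most $D_0$, so an edge lies on at most $D_0^l$ cycles of length $l$. The factor for $a$ is therefore at most
\[
\prod_{\text{cycles }\mathcal C}\big(1+\chi_a^{|\mathcal C|}\big)\le\exp\Big(t\sum_{l\ge2}(D_0\chi_a)^l\Big)\le\exp\big(C_1t\varepsilon^4|a|^2\big),
\]
with $C_1$ independent of $c_1$. By \eqref{eq:good},
\[
\E'[\mathcal R_{I,z}\mathcal R_{I',z'}]\le\exp\big(x\,(HT+|I\cap I'|)\big),\qquad x:=C_1t\varepsilon^4 .
\]
Choose $c_1$ such that $C_1Hc_1^4\le\gamma/4$. By \eqref{eq:par}, $e^{xHT}\le N^{\gamma t/4}$ and $e^x\le N^{\gamma/4}$. The variable $|I\cap I'|$ is hypergeometric and independent of $(z,z')$. Comparing it with a binomial variable \cite{Hoe} and using $e^x-1\le xe^x$, we find
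\[
\log\E_{I,I'}\big[e^{x|I\cap I'|}\big]\le\frac{2|I|^2}m(e^x-1)\le Ct\,\frac TN\,N^{\gamma/4}\log^3N\le t,
\]
because $T/N\le N^{-\gamma}$. So $\E'[\mathcal R^2]\le\E_{z,z'}[(eN^{\gamma/4})^t]$.

On the $t$ columns that lie on cycles, each of $z$ and $z'$ takes at most $\lfloor t/2\rfloor$ values. For a fixed set of $t\ge2$ columns and one map, this has probability at most
\[
\binom{k_0}{\lfloor t/2\rfloor}\Big(\frac{\lfloor t/2\rfloor}{k_0}\Big)^t\le\Big(\frac{et}{k_0}\Big)^{t/2}.
\]
Consequently,
\[
\E'[\mathcal R^2]\le1+\sum_{t=2}^n\binom nt\Big(\frac{et}{k_0}\Big)^t(eN^{\gamma/4})^t\le1+\sum_{t\ge2}\Big(\frac{e^3nN^{\gamma/4}}{k_0}\Big)^t=1+o(1).
\]
Since $\E'[\mathcal R]\ge1-\kappa$, we get $\E'|\mathcal R-1|\le\sqrt{2\kappa+o(1)}$. Adding the probabilities that $z$ is not regular and that \eqref{eq:good} fails gives
\[
\TV(\PP_0,\PP')\le2\kappa+\sqrt{2\kappa+o(1)} .
\]
This is below $1/10$ for $\kappa$ small enough.
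\end{proof}

\end{document}
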